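# On eventual non-negativity and semigroup membership for products of powers of commuting matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given commuting matrices $A_1,\dots,A_m$, is $A_1^{n_1}\cdots A_m^{n_m}$ entrywise non-negative once all the exponents are large enough? For $m=1$, this decision problem was raised by Akshay, Chakraborty and Pal. D'Costa recently solved that case in polynomial time and asked whether the case of several matrices is decidable. We show that for rational matrices it is decidable in polynomial time, with both $m$ and the dimension part of the input.

Decidability extends well beyond non-negativity. For commuting real algebraic matrices and *any* semialgebraic set $\Gamma$ of matrices closed under multiplication, we decide whether the products eventually lie in $\Gamma$. Neither result assumes a conjecture, and both also hold for the question of whether all sufficiently long products have the property. Our method further decides whether the maximal invariant subset of a semialgebraic set under such commuting matrices is finitely determined. In contrast, eventual non-negativity is undecidable for a sum of two such products, and non-negativity of all long products is undecidable without commutativity.

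## 1 Introduction

The long-run behaviour of a linear dynamical system is governed by the high powers of its matrix. If the system can switch between several modes, products of the mode matrices take the place of powers. A basic question is whether these products are non-negative after a transient phase.

Akshay, Chakraborty and Pal [1] studied systems that choose their mode once. They proved that eventual non-negativity of a weighted sum $\sum_i w_iA_i^n$ with at least two summands is equivalent to ultimate non-negativity of linear recurrence sequences. They left the case of one arbitrary matrix open. D'Costa, Ouaknine and Worrell [8] proved that case decidable, and D'Costa [7] placed it in PTIME.

Less is known about products. Whether *some* product of commuting matrices is non-negative is decidable assuming Schanuel's conjecture [8]. The decidability of the eventual version is posed as an open question in [7, Section 8]. We study it in the following general form.

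***Given commuting matrices $A_1,\dots,A_m$ and a semialgebraic set $\Gamma$ of matrices closed under multiplication, is there an $N$ such that $A_1^{n_1}\cdots A_m^{n_m}\in\Gamma$ whenever $n_1,\dots,n_m\ge N$?***

If so, we say that the family is *eventually* in $\Gamma$. We say that it is *cofinitely* in $\Gamma$ if, for some $N$, the conclusion holds whenever $n_1+\dots+n_m\ge N$. The two notions agree for $m=1$. Our contributions are the following, of which the second and third are the main ones.

1. Eventual non-negativity and positivity are undecidable for the sum of two commuting families of rational matrices (Theorem 1). For $6\times6$ rational matrices that need not commute, it is undecidable whether all sufficiently long products are non-negative, or positive (Theorem 2).

2. For commuting real algebraic matrices and any semialgebraic semigroup $\Gamma$ given in the input, eventual and cofinite membership are decidable, and a threshold $N$ is computable (Theorem 3). This rests on a decision procedure for uniformly bounded return times (Theorem 4), which also decides finite determination of maximal invariant sets under commuting modes (Theorem 5).

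3. For commuting rational matrices, eventual and cofinite non-negativity have an explicit spectral characterization. They are in PTIME, as are their counterparts for positivity (Theorem 6). This answers the question of [7].

It is not enough to apply the single-matrix results in each direction. Let $J$ be the $3\times3$ matrix with all entries $1/3$, and let $R=(1,-1,0)^{\mathsf T}(1,1,-2)$. The matrices $A_1=(I+J)/2$ and $A_2=I+R$ commute, and
$$A_1^{n_1}A_2^{n_2}=J+2^{-n_1}(I-J+n_2R).$$
Each such product with $n_1\ge1$ is an eventually positive matrix. Yet the family is not eventually non-negative, since negative entries appear when $n_2$ is much larger than $2^{n_1}$.

### 1.1 Potential applications

In these examples the modes are commuting real algebraic matrices.

**Eventual invariance.** For a semialgebraic set $S$, the matrices $M$ with $MS\subseteq S$ form a semialgebraic semigroup. So we can decide whether all sufficiently long runs that start in $S$ also end in $S$. The set need not be convex, closed or bounded. Non-negativity is the case where $S$ is the orthant.

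**Other notions of positivity.** Totally non-negative matrices form a semialgebraic semigroup. So do completely positive maps and entanglement-breaking maps, viewed as real linear maps on Hermitian matrices. Theorem 3 decides the eventual version of each property.

**Backward reachability.** The states from which a switched system always stays in a safe set are usually computed by iterating preimages [3, 11]. Theorem 5 decides whether this iteration terminates, with no stability or compactness assumption. Reachability itself is undecidable for these systems, since commuting translations and a polynomial target encode Hilbert's tenth problem.

### 1.2 Other related work

Eventual positivity of one matrix has a Perron–Frobenius characterization [16]. Hogben and Wilson [12] studied properties of a single matrix whose exponent sets are closed under addition. The algorithms of [7, 8] combine this closure with Berstel's theorem on non-negative rational series, which is not available for a general $\Gamma$. In Section 5 we follow [7] in grouping eigenvalues by torsion, testing only a few residue classes, and avoiding splitting fields. Lemma 6 replaces Berstel's theorem with an estimate that is uniform in all the exponents.

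Section 4 uses the splitting of a matrix into scaling and rotating parts, together with computable limit shapes. Both are taken from work on a single matrix by Almagor et al. [2] and Karimov [13]. The new points are a limit-shape criterion for bounded return, and the fact that $m$ one-parameter limits suffice for $m$ commuting matrices. The latter is why we do not need Schanuel's conjecture.

Frohn et al. [10] decide constant runtime for single loops with real eigenvalues and polyhedral guards, which is a special case of bounded return. Dong [9] studies termination of linear loops under commuting updates.

## 2 Preliminaries

A *family* is a tuple $\mathbf A=(A_1,\dots,A_m)$ of pairwise commuting $d\times d$ real algebraic matrices. For $n\in\mathbb N^m$ we write $\mathbf A^n=A_1^{n_1}\cdots A_m^{n_m}$, and we use the same notation for other commuting tuples. Let $e_i$ be the unit vectors, $\mathbf 1=\sum_ie_i$, and $Q_k=\{0,\dots,k\}^m$. "For all large $n$" means "whenever $\min_in_i$ is sufficiently large". Inequalities and absolute values of vectors and matrices are entrywise.

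Semialgebraic sets are given by first-order formulas over the reals with real algebraic coefficients. We use effective quantifier elimination freely.

The functions $n\mapsto n^\alpha\chi^n$, for $\alpha\in\mathbb N^m$ and $\chi\in(\mathbb C^\times)^m$, are linearly independent on every translate of $\mathbb N^m$. If $\chi$ ranges over a finitely generated torsion-free group, their span is therefore a Laurent polynomial ring over $\mathbb C[n]$. In particular it is an integral domain.

Given a family, let $G$ be the group generated by the *phases* $\lambda/|\lambda|$ of all nonzero eigenvalues $\lambda$ of its members. A *modulus* is an integer $L\ge1$ with $\zeta^L=1$ for every root of unity $\zeta\in G$. We can compute one by counting the roots of unity in a number field containing $G$. The group $\{g^L:g\in G\}$ is torsion-free. Hence the numbers $\lambda^L$ generate a torsion-free group, and $\lambda^L$ is positive whenever it is real.

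The next two lemmas are known tools; see [13, Lemmas 11 and 4].

**Lemma 1.** *Let $\varphi$ be a first-order formula and let $\rho_1,\dots,\rho_l$ be positive algebraic numbers. For each real tuple $x$, the truth value of $\varphi(x,t,\rho_1^t,\dots,\rho_l^t)$ is constant for large $t\in\mathbb N$. The set of $x$ for which it is eventually true is semialgebraic and computable. If $x$ is absent, we can decide whether the formula holds for every $t\in\mathbb N$.*

*Proof.* Eliminate quantifiers. Each resulting polynomial becomes a sum $\sum_jc_j(x)\,r_j^t\,t^{a_j}$ with $r_j>0$ and distinct pairs $(r_j,a_j)$. Unless all coefficients vanish, its eventual sign is that of the nonzero coefficient with lexicographically largest pair. If the coefficients are algebraic constants, we can compute a point beyond which this term dominates, and check smaller $t$ directly. ∎

**Lemma 2.** *Let $D_1,\dots,D_m$ be diagonal matrices whose diagonal entries are algebraic, have absolute value one, and generate a torsion-free group. The closure $T$ of $\{D^n:n\in\mathbb N^m\}$ is a connected compact torus. It is semialgebraic and computable.*

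*Proof.* Let $\Lambda$ be the lattice of multiplicative relations common to the diagonals of all the $D_i$. It is computable by Masser's bound [14]. By Kronecker's theorem, $T$ consists of the unitary diagonal matrices satisfying these relations. The quotient of the ambient integer lattice by $\Lambda$ is torsion-free, so $T$ is connected. ∎

A set $\Sigma\subseteq\mathbb N^m$ is *syndetic* if there is a $k$ such that $\Sigma$ meets $n+Q_k$ for every $n\in\mathbb N^m$. A *corner* of $\Sigma$ is a point $w$ with $w,w+e_1,\dots,w+e_m\in\Sigma$. Part (b) below is essentially the criterion of [6].

**Lemma 3.** *Let $\Sigma\subseteq\mathbb N^m$ be closed under addition.*

*(a) $\Sigma$ contains all large $n$ iff it is syndetic and has a corner.*

*(b) $\Sigma$ is cofinite iff it has a corner on each axis $\mathbb Ne_i$.*

*Proof.* The conditions are clearly necessary.

(a) Let $k\ge1$ witness syndeticity and let $w$ be a corner. Each point of $mkw+Q_k$ is a sum of $mk$ points from $\{w,w+e_1,\dots,w+e_m\}$, so it lies in $\Sigma$. Given $n\ge mkw+k\mathbf 1$, choose $v\in\Sigma$ in $n-mkw-k\mathbf 1+Q_k$. Then $n-v\in mkw+Q_k$, so $n\in\Sigma$.

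(b) Since $\Sigma$ contains two consecutive multiples of $e_i$, it contains all large multiples. Hence there is $M\ge1$ with $te_i,\ te_i+e_j\in\Sigma$ for all $i,j$ and all $t\ge M$. Suppose $n_i\ge(mM+1)M$ for some $i$. For each $j\ne i$, subtract $n_je_j$ from $n$ if $n_j\ge M$, and otherwise subtract $n_j$ copies of $Me_i+e_j$. What remains is $te_i$ with $t\ge M$. So $n\in\Sigma$. ∎

## 3 Hardness for sums and for non-commuting matrices

We first show that a second summand makes the problem undecidable. The proof uses the masking construction of [1, Section 3].

**Theorem 1.** *Given two families $\mathbf A,\mathbf B$, each of $m$ rational matrices, it is undecidable whether $\mathbf A^n+\mathbf B^n\ge0$ for all large $n$. The same holds with $>0$.*

*Proof.* Let $p\in\mathbb Z[x_1,\dots,x_l]$, put $m=2l$, and define
$$f(n)=2p(n_1-n_{l+1},\dots,n_l-n_{2l})^2-1.$$
If $p$ has no integer zero, then $f>0$ on $\mathbb N^m$. Otherwise $f(n)=-1$ for points $n$ with $\min_in_i$ arbitrarily large.

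Compute a basis $f(\cdot+a_1),\dots,f(\cdot+a_k)$, with $a_1=0$, of the span of the translates of $f$ by $\mathbb N^m$. Let $u(n)$ be the row vector of these polynomials. There are rational matrices $M_i$ with $u(n+e_i)=u(n)M_i$, and they commute because translations do. Let $P$ have all entries equal to an integer exceeding the absolute value of every entry of every $M_i$. Set
$$A_i=\begin{pmatrix}0&u(0)M_i\\0&M_i\end{pmatrix},\qquad B_i=\begin{pmatrix}1&0\\ \mathbf 1&P\end{pmatrix}.$$
Both tuples are families. For $n\neq0$, the upper right block of $\mathbf A^n+\mathbf B^n$ is $u(n)$. All other entries are positive, because $P^{n_1+\dots+n_m}>|M^n|$. So both properties hold iff $p$ has no integer zero, which is undecidable [15]. ∎

The same proof shows that eventual non-negativity of one prescribed entry of $\mathbf A^n$ is undecidable.

Next we drop commutativity. We encode words as digit expansions and use the infinite Post correspondence problem, as Blondel and Canterini [4] do for isolated thresholds of probabilistic automata.

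**Theorem 2.** *Given finitely many $6\times6$ rational matrices, it is undecidable whether all sufficiently long products of them are non-negative. The same holds for positivity.*

*Proof.* Let $g,h$ be morphisms sending each letter of a finite alphabet to a nonempty word over $\{1,2\}$. It is undecidable whether some infinite word $\omega$ satisfies $g(\omega)=h(\omega)$ [17]. We may assume $g(a)\ne h(a)$ for every letter $a$, since the other instances are trivially solvable.

For a finite word $w$, use decimal notation to define
$$\phi_w(x,y)=\big(0.g(w)+10^{-|g(w)|}x,\ \ 0.h(w)+10^{-|h(w)|}y\big).$$
Then $\phi_{vw}=\phi_v\circ\phi_w$. Each $\phi_w$ maps the compact set $K=\{(0.g(\omega),0.h(\omega)):\omega\text{ infinite}\}\subseteq[0,1]^2$ into itself.

The polynomials of degree at most two have the basis
$$b_1=(x-y)^2,\quad b_2=1+x,\quad b_3=1+y,\quad b_4=1+x^2,\quad b_5=1+y^2,\quad b_6=10-\sum_{j\le5}b_j.$$
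The last five are positive on $K$. Let row $j$ of $M_w$ list the coordinates of $b_j\circ\phi_w$ in this basis. Then $M_{vw}=M_vM_w$. Our matrices are the $M_a$ for letters $a$.

Suppose there is no solution. Then all six $b_j$ are bounded below on $K$ by a positive constant. For $z\in\phi_w(K)$, the coefficients of $b_j\circ\phi_w-b_j(z)$ are $O(10^{-|w|})$. Since $\sum_jb_j=10$, each entry in row $j$ of $M_w$ is $b_j(z)/10+O(10^{-|w|})$. So all long products are positive.

Suppose $\omega$ is a solution and $w$ is a prefix of it with $M_w\ge0$. The polynomial $b_1\circ\phi_w$ vanishes at a point of $K$ and has non-negative coordinates. It must therefore be a multiple of $b_1$, which forces $g(w)=h(w)$. By our assumption on letters, this cannot happen for two consecutive prefixes. So arbitrarily long products have a negative entry. ∎

## 4 Decidability for semialgebraic semigroups

The goal of this section is the following theorem.

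**Theorem 3.** *Given a family $\mathbf A$ and a semialgebraic set $\Gamma\subseteq\mathbb R^{d\times d}$ closed under multiplication, we can decide whether $\mathbf A$ is eventually in $\Gamma$, and whether it is cofinitely in $\Gamma$. In each positive case we can compute a threshold $N$.*

We first solve a problem about return times, and then reduce Theorem 3 to it.

### 4.1 Bounded return

**Definition 1.** Let $U\subseteq X\subseteq\mathbb R^d$. The pair $(X,U)$ has *bounded return* under $\mathbf A$, with bound $k$, if for every $x\in X$ and $n\in\mathbb N^m$ there is $r\in Q_k$ with $\mathbf A^{n+r}x\in U$.

The inclusion $U\subseteq X$ matters: each visit to $U$ provides a new starting point.

**Theorem 4.** *Given a family and semialgebraic sets $U\subseteq X$, we can decide whether $(X,U)$ has bounded return, and compute a bound if it does.*

**Removing torsion.** Let $L$ be a modulus. Define
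$$\mathbf A'=(A_1^L,\dots,A_m^L),\qquad U'=\{x:\mathbf A^ax\in U\text{ for some }a\in Q_{L-1}\},\qquad X'=X\cup U'.$$
A bound $k$ for $(X',U')$ under $\mathbf A'$ gives the bound $L(k+2)$ for $(X,U)$ under $\mathbf A$, by rounding the coordinates of $n$ up to multiples of $L$.

Conversely, let $k$ be a bound for $(X,U)$, and let $x\in X'$. Then $\mathbf A^ax\in X$ for some $a\in Q_{L-1}$. So for every $n$ there is $r\in Q_k$ with $\mathbf A^{Ln+a+r}x\in U$. Write $a+r=Lr'+a'$ with $a'\in Q_{L-1}$. Then $r'\in Q_k$ and $(\mathbf A')^{n+r'}x\in U'$.

We may thus assume that the phases of the nonzero eigenvalues generate a torsion-free group.

**A compact state space.** Write
$$U=\{x:(\operatorname{sgn}p_1(x),\dots,\operatorname{sgn}p_s(x))\in\Omega\},$$
where the $p_j$ are polynomials of degree at most $\delta$. Consider the functions $n^\alpha\chi^n$ with $\alpha\in Q_{\delta d}$, where each $\chi_i$ is a product of at most $\delta$ nonzero eigenvalues of $A_i$. The empty product is allowed. Let $\mathcal E$ be the real vector space of real-valued functions in their complex span. Fix a basis of $\mathcal E$ made of real and imaginary parts of these functions, and use the associated Euclidean norm.

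By the Jordan normal form, the functions
$$f_{x,j}(n)=p_j(\mathbf A^{n+d\mathbf 1}x)$$
lie in $\mathcal E$. Their coordinates are computable polynomials in $x$. The offset $d\mathbf 1$ removes the contribution of zero eigenvalues.

The shift $(\sigma_if)(n)=f(n+e_i)$ factors as $\sigma_i=C_iD_i$, where
$$C_i(n^\alpha\chi^n)=|\chi_i|\,(n+e_i)^\alpha\chi^n,\qquad D_i(n^\alpha\chi^n)=\frac{\chi_i}{|\chi_i|}\,n^\alpha\chi^n.$$
All these maps are invertible, commute with each other, and preserve $\mathcal E$. The entries of $C_i^t$ are polynomials in $t$ and the numbers $|\chi_i|^t$, so Lemma 1 applies to formulas involving $C_i^t$. Let $T$ be the torus that Lemma 2 associates with $D_1,\dots,D_m$. It also acts on $\mathcal E$ and commutes with the $C_i$.

Let $\mathbb S$ be the unit sphere of $\mathcal E$, and put $P=(\mathbb S\cup\{0\})^s$. This space is compact. An invertible linear map of $\mathcal E$ acts on $P$ as a homeomorphism: apply it to each component and rescale the nonzero components to length one. Let $y_x\in P$ be the rescaling of $(f_{x,1},\dots,f_{x,s})$. The set $Y=\{y_x:x\in X\}$ is semialgebraic.

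Call $f\in P$ *clear* if $f_j(0)\ne0$ for every nonzero component $f_j$. Let $O^+$ consist of the clear points with $(\operatorname{sgn}f_j(0))_j\in\Omega$, and let $O^-$ consist of the other clear points. Both sets are open, since $0$ is isolated in $\mathbb S\cup\{0\}$. By construction,
$$\sigma^ny_x\in O^+\ \Rightarrow\ \mathbf A^{n+d\mathbf 1}x\in U,\qquad \sigma^ny_x\in O^-\ \Rightarrow\ \mathbf A^{n+d\mathbf 1}x\notin U.\tag{1}$$

**Limits.** For $f\in P$ define
$$\Phi_i(f)=\lim_{t\to\infty}C_i^tf\in P,\qquad \Phi=\Phi_m\circ\dots\circ\Phi_1.$$
The limit exists. Indeed, before rescaling, each nonzero component of $C_i^tf$ is a finite sum of vectors multiplied by distinct functions $\rho^tt^a$ with $\rho>0$, and one term dominates.

The point $\Phi_i(f)$ is fixed by $C_i$. By continuity, $\Phi_i$ commutes with every $C_j$ and with $T$. Hence $\Phi(f)$ is fixed by all the $C_j$.

Call $f$ *good* if the orbit $T\Phi(f)$ meets $O^+$. Whether $f$ is good does not change if we replace it by $C_if$, by $zf$ with $z\in T$, or by $\Phi_1(f)$.

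Finally, define the limit shapes
$$Z_i=\{f\in P:\text{for every }\varepsilon>0,\ \operatorname{dist}(f,C_i^tY)<\varepsilon\text{ for all large }t\}.$$
By Lemma 1, "for all large $t$" can be replaced here by "for infinitely many $t$". Applying that lemma with $\varepsilon$ as a free variable also shows that the sets $Z_i$ and the graphs of the $\Phi_i$ are semialgebraic and computable. Hence so is the set of good points.

**Lemma 4.** *Let $K\subseteq P$ be closed, with $\sigma_iK\subseteq K$ for all $i$. If $f\in TK$, then $T\Phi(f)\subseteq K$.*

*Proof.* The set $TK$ is compact, and $C_i=D_i^{-1}\sigma_i$ maps it into itself. So $\Phi(f)\in TK$, and some $h\in T\Phi(f)$ lies in $K$. Since all the $C_i$ fix $h$, we have $D^nh=\sigma^nh\in K$ for all $n$. These points are dense in $Th=T\Phi(f)$. ∎

**Lemma 5.** *If $f$ is not good, then for every $k$ there is $g\in T\Phi(f)$ with $\sigma^rg\in O^-$ for all $r\in Q_k$.*

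*Proof.* Let $h=\Phi(f)$. For each nonzero component $h_j$, consider the real analytic function $z\mapsto(zh_j)(0)$ on $T$, taken without rescaling. Since $C^nh_j$ is a positive multiple of $h_j$, its value at $D^n$ is a positive multiple of $h_j(n)$. So it is not identically zero.

As $T$ is connected, the set of $z$ for which $zh$ is clear is open and dense. Intersecting finitely many translates of this set, we find $z$ such that $D^rzh$ is clear for every $r\in Q_k$. None of these points lies in $O^+$, and $D^rzh=\sigma^rzh$. Take $g=zh$. ∎

**Proposition 1.** *The pair $(X,U)$ has bounded return iff every point of $Z_1\cup\dots\cup Z_m$ is good. In that case a bound is computable.*

*Proof.* Suppose $f\in Z_i$ is not good. Let $K$ be the closure of $\bigcup_n\sigma^nY$. Each $C_i^tY$ lies in the closed set $TK$, so $f\in TK$. By Lemmas 4 and 5, for every $k$ the set $K$ meets the open set $\bigcap_{r\in Q_k}\sigma^{-r}O^-$. This open set therefore contains some $\sigma^ny_x$ with $x\in X$. By (1), $k$ is not a bound.

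Now suppose all points of all the $Z_i$ are good. If $y$ lies in the closure $\overline Y$, then $C_1^ty$ is at distance zero from $C_1^tY$ for every $t$. Hence $\Phi_1(y)\in Z_1$, and so $y$ is good. A point in the closure of $\bigcup_{t\in\mathbb N}C_i^tY$ lies either in some $C_i^t\overline Y$ or in $Z_i$. Consequently every point of the compact set
$$K_i=T\cdot\overline{\textstyle\bigcup_{t\in\mathbb N}C_i^tY}$$
is good.

If $f$ is good, Lemma 4 shows that the closure of $\{\sigma^rf:r\in\mathbb N^m\}$ meets $O^+$. Since $O^+$ is open, some $\sigma^rf$ lies in it. So the open sets $\sigma^{-r}O^+$ cover $K_1\cup\dots\cup K_m$. By compactness there is $k$ such that
$$\forall i\ \ \forall t\in\mathbb N\ \ \forall z\in T\ \ \forall y\in Y\ \ \exists r\in Q_k:\quad \sigma^rzC_i^ty\in O^+.\tag{2}$$
For each given $k$, Lemma 1 decides (2), so we can find such a $k$ by search.

Take $z=D_i^t$ in (2) and use (1). For every $x\in X$, $i$ and $t$, we obtain $r\in Q_{k+d}$ with $\mathbf A^rA_i^tx\in U$.

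Now let $x_0\in X$ and $n\in\mathbb N^m$. Since $U\subseteq X$, we can choose successively
$$x_i=\mathbf A^{r^{(i)}}A_i^{n_i}x_{i-1}\in U,\qquad r^{(i)}\in Q_{k+d},\qquad i=1,\dots,m.$$
By commutativity, $x_m=\mathbf A^{n+r}x_0$ with $r\in Q_{m(k+d)}$. ∎

The condition in Proposition 1 is an inclusion between computable semialgebraic sets. This proves Theorem 4.

### 4.2 Semigroup targets

*Proof of Theorem 3.* The set $\Sigma=\{n:\mathbf A^n\in\Gamma\}$ is closed under addition. We let matrices act on $\mathbb R^{d\times d}$ by left multiplication, and obtain two tests from Theorem 4.

*Test 1: is $\Sigma$ syndetic?* This holds iff $(\Gamma\cup\{I\},\Gamma)$ has bounded return under $\mathbf A$. Indeed, bounded return from $I$ is exactly syndeticity. Conversely, if $n+r\in\Sigma$, then $\mathbf A^{n+r}M\in\Gamma$ for every $M\in\Gamma\cup\{I\}$.

*Test 2: given $u\in\Sigma$, is some multiple of $u$ a corner?* Multiplication by $\mathbf A^u$ maps $\Gamma$ into itself. So $(\Gamma\cup\{A_1,\dots,A_m\},\Gamma)$ has bounded return under this single map iff, for each $j$, some $tu+e_j$ lies in $\Sigma$. That condition persists as $t$ grows, so it says exactly that some $tu$ is a corner.

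To decide eventual membership, run Test 1 and reject if it fails. Otherwise $\Sigma$ contains some $u\ge\mathbf 1$. Find one by search, and accept iff Test 2 succeeds on it. Both tests succeed if $\Sigma$ contains all large $n$. The converse is Lemma 3(a).

To decide cofinite membership, do the following for each $i$. Run Test 1 on the one-member family $(A_i)$. If it succeeds, find a nonzero $u\in\Sigma\cap\mathbb Ne_i$ and run Test 2 on $u$ for the full family. All these tests succeed if $\Sigma$ is cofinite. The converse is Lemma 3(b).

In the positive cases, corners can be found by search, and Theorem 4 supplies the syndeticity constant. The proof of Lemma 3 then gives $N$. ∎

*Remark.* For $m=1$, the set $\Sigma$ is syndetic iff it contains a positive integer. So Test 1 also decides whether some positive power of a single matrix lies in $\Gamma$.

### 4.3 Maximal invariant sets

Let $S\subseteq\mathbb R^d$ be semialgebraic, with complement $U$. Put
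$$U_k=\{x:\mathbf A^rx\in U\text{ for some }r\in Q_k\},\qquad U_\infty=\bigcup_kU_k.$$
The complement of $U_\infty$ is the largest subset of $S$ mapped into itself by every $A_i$. It is *finitely determined* if $U_\infty=U_k$ for some $k$.

**Theorem 5.** *Finite determination is decidable for families $\mathbf A$ and semialgebraic sets $S$.*

*Proof.* For $J\subseteq\{1,\dots,m\}$, let $n_J$ denote $n$ with its coordinates outside $J$ set to zero. Say that $k$ *works for $J$* if $\mathbf A^{k\mathbf 1_J}x\in U_\infty$ implies $x\in U_k$. Then all larger integers work as well. Finite determination means that some integer works for $\emptyset$, and such an integer works for every $J$.

We treat the sets $J$ in order of decreasing size. For each, we either compute an integer that works or find that none exists, in which case we reject. So assume that $k$ works for $J\cup\{j\}$ for every $j\notin J$. For the full set take $k=0$.

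If $J=\emptyset$, then $k$ works for $J$. Indeed, if $\mathbf A^nx\in U$, then either $n\in Q_k$ or some $n_j\ge k$, and both cases give $x\in U_k$.

Let $J\ne\emptyset$, and let $V$ be the image of $\mathbf A^{d\mathbf 1_J}$. For $j\in J$, the matrix $A_j$ restricts to an automorphism of $V$. Let $B_j$ be the inverse of this restriction, and put $W=U_k\cap V$. We claim that some integer works for $J$ iff $(W,W)$ has bounded return under $\mathbf B=(B_j)_{j\in J}$.

Suppose $l$ is a return bound. We show that $K=k+l+d$ works. Let $\mathbf A^nx\in U$ with $n\ge K\mathbf 1_J$. If $n_j\ge k$ for some $j\notin J$, then $x\in U_k$. Otherwise $y=\mathbf A^{n_J}x$ lies in $W$. Bounded return gives $r$ with $0\le r\le l\mathbf 1_J$ such that
$$\mathbf B^{\,n_J-(l+d)\mathbf 1_J+r}\,y=\mathbf A^{(l+d)\mathbf 1_J-r}x\in W.$$
The equality holds because the vector on its right lies in $V$. Hence $x\in U_K$.

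Conversely, suppose $K$ works for $J$. Let $y\in W$, let $n$ be supported on $J$, and put $x=\mathbf B^{n+K\mathbf 1_J}y$. Then $\mathbf A^{K\mathbf 1_J}x=\mathbf B^ny\in U_\infty$, so $\mathbf A^rx\in U$ for some $r\in Q_K$. There are two cases.

- If $r_j\le k$ for all $j\notin J$, then $\mathbf B^{n+K\mathbf 1_J-r_J}y=\mathbf A^{r_J}x\in W$.
- If $r_j>k$ for some $j\notin J$, put $x'=\mathbf B^{n+(K+k)\mathbf 1_J}y$. Then $\mathbf A^{k\mathbf 1_{J\cup\{j\}}}x'=A_j^kx\in U_\infty$, so $x'\in W$.

Thus $K+k$ is a return bound. This proves the claim, and Theorem 4 makes the step effective. ∎

## 5 Polynomial-time procedures for non-negativity and positivity

For non-negative matrices, quantifier elimination can be replaced by a spectral test.

**Theorem 6.** *Given commuting rational matrices $A_1,\dots,A_m$, we can decide in deterministic polynomial time whether they are eventually non-negative, eventually positive, cofinitely non-negative, or cofinitely positive. Both $m$ and the dimension are part of the input, and entries are written in binary.*

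### 5.1 A spectral criterion

Decompose $\mathbb C^d$ into the joint generalized eigenspaces $V_\chi$ of the family, where $\chi_i$ is the eigenvalue of $A_i$ on $V_\chi$. Among the tuples $\chi$ with no zero coordinate, call $\chi$ and $\chi'$ equivalent if every $\chi_i/\chi_i'$ is a root of unity. For a class $c$, let $E_c$ be the projector onto $\bigoplus_{\chi\in c}V_\chi$ along the remaining spaces.

Fix a modulus $L$, which the algorithm will never compute. The tuple $\mu_c=(\chi_1^L,\dots,\chi_m^L)$ depends only on the class $c$ of $\chi$, and it determines that class. Complex conjugation permutes the classes, with $E_{\bar c}=\overline{E_c}$. Call $c$ *real* if $c=\bar c$, or equivalently if $E_c$ is real. In that case $\mu_c$ has positive coordinates.

Let $R_i$ act on $V_\chi$ as the nilpotent logarithm of $A_i/\chi_i$ if $\chi_i\ne0$, and as zero otherwise. The $R_i$ are commuting rational matrices (see Section 5.2). Put $R_*=\sum_iR_i$. For $n\ge d\mathbf 1$,
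$$\mathbf A^{Ln}=\sum_c\mu_c^n\exp\Big(L\sum_in_iR_i\Big)E_c.\tag{3}$$

The key estimate says that, in an eventually non-negative family, both oscillating and negative contributions to an entry become negligible.

**Lemma 6.** *Let $F$ be a real matrix, and suppose that $\mathbf A^n\ge0$ and $F\mathbf A^n\ge0$ for all large $n$. Fix a position $(p,q)$ and a class $c$, and put*
$$u(n)=(F\mathbf A^{Ln})[p,q],\qquad u_c(n)=(F\mathbf A^{Ln}E_c)[p,q].$$
*For every $\varepsilon>0$ and all large $n$, we have $u_c(n)\ge-\varepsilon u(n)$ if $c$ is real, and $|u_c(n)|\le\varepsilon u(n)$ otherwise.*

*Proof.* Call a position *live* if the corresponding entry of (3) is not identically zero. The $\mu_c$ generate a torsion-free group, so the product of the live entries is a nonzero exponential polynomial. Hence there is $v\ge d\mathbf 1$ such that $H=\mathbf A^{Lv}$ is positive at every live position. At all other positions, $H$ and every $HE_{c'}$ vanish, by linear independence.

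For real $\tau$, define
$$W(\tau)=\begin{cases}I+(e^{\tau\sqrt{-1}}-1)E_c&\text{if $c$ is real},\\[2pt] I+(e^{\tau}-1)E_c+(e^{-\tau}-1)E_{\bar c}&\text{otherwise.}\end{cases}$$
These matrices commute with the $A_i$ and satisfy $W(\tau+\tau')=W(\tau)W(\tau')$.

In both cases the derivative $W'(0)$ is purely imaginary. So at a live position, $HW(\tau)$ differs from the positive entry of $H$ by a purely imaginary term linear in $\tau$, plus $O(\tau^2)$. At the other positions it is zero. Therefore, for some constant $K$,
$$|HW(\tau)|\le(1+K\tau^2)H\qquad(|\tau|\le1).$$

Now fix any real $\tau$ and any $\eta>0$. Choose a positive integer $l\ge|\tau|$ with $(1+K\tau^2/l^2)^l\le1+\eta$. For all large $n$ we have $F\mathbf A^{L(n-lv)}\ge0$, and thus
$$\big|F\mathbf A^{Ln}W(\tau)\big|=\big|F\mathbf A^{L(n-lv)}\,(HW(\tau/l))^l\big|\le(1+\eta)\,F\mathbf A^{Ln}.$$

If $c$ is real, take $\tau=\pi$ and $\eta=2\varepsilon$. Then $|u-2u_c|\le(1+2\varepsilon)u$, so $u_c\ge-\varepsilon u$.

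Otherwise take $\eta=1$ and $\tau>0$. Then $|u+(e^\tau-1)u_c+(e^{-\tau}-1)\overline{u_c}|\le2u$, so $(e^\tau-2)|u_c|\le3u$. It suffices to choose $\tau$ with $e^\tau-2\ge3/\varepsilon$. ∎

**Definition 2.** Fix a rational matrix $F$, an index $i$ and a position $(p,q)$. A *term* is a triple $(c,a,b)$, with $c$ a class and $0\le a,b<d$, whose *coefficient*
$$\kappa=(FR_i^aR_*^bE_c)[p,q]$$
is nonzero. Its *rank* is $(|\chi_i|,\ a,\ |\chi_1\cdots\chi_m|,\ b)$, for any $\chi\in c$. Ranks are ordered lexicographically. We say that $F$ *passes* for $\mathbf A$ if, for all $i,p,q$, every term of maximal rank has a real class and a positive coefficient. Positions without terms impose no condition.

**Proposition 2.** *Let $F$ be a rational matrix.*

*(a) If $\mathbf A^n\ge0$ and $F\mathbf A^n\ge0$ for all large $n$, then $F$ passes.*

*(b) If $F$ passes, then for every sufficiently large $s$ there is $t_0$ such that $F\mathbf A^{L(s\mathbf 1+te_i)}\ge0$ for all $i$ and all $t\ge t_0$. The inequality is strict at each position that has a term.*

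*Proof.* Fix $i,p,q$ and put $n=s\mathbf 1+te_i$ with $s\ge d$. By (3),
$$u(n)=(F\mathbf A^{Ln})[p,q]=\sum_{(c,a,b)}\kappa\,\frac{L^{a+b}}{a!\,b!}\,t^as^b\mu_c^n,$$
where the sum ranges over the terms. We may assume there is at least one. A summand of rank $(\alpha,a,\beta,b)$ has absolute value a positive constant times $\alpha^{Lt}t^a\beta^{Ls}s^b$. From now on let $(\alpha,a,\beta,b)$ be the maximal rank, and let $g(s,t)=\alpha^{Lt}t^a\beta^{Ls}s^b$.

(a) Take $t=2^{s^2}$ and let $s\to\infty$. Then every summand of lower rank is $o(g)$, and $u(n)=O(g)$. Let $(c,a,b)$ be a term of maximal rank. All other terms with class $c$ have lower rank, so $|u_c(n)|/g$ tends to a positive constant. By Lemma 6, $c$ must be real. Then $u_c(n)/g$ tends to a positive multiple of $\kappa$, and the same lemma excludes $\kappa<0$.

(b) Collect the summands whose rank begins with $(\alpha,a)$, and divide their sum by $\alpha^{Lt}t^a$. Those of maximal rank contribute $K\beta^{Ls}s^b$ with $K>0$. The others contribute $o(\beta^{Ls}s^b)$ as $s\to\infty$, uniformly in $t\ge1$. So for each sufficiently large $s$, the quotient has a positive lower bound independent of $t$. With $s$ fixed, all remaining summands are $o(\alpha^{Lt}t^a)$. Hence $u(n)>0$ for large $t$. ∎

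**Corollary 1.** *A rational family $\mathbf A$ is eventually non-negative iff $I,A_1,\dots,A_m$ all pass for $\mathbf A$. It is cofinitely non-negative iff these matrices all pass for each one-member family $(A_i)$.*

*Proof.* Necessity follows from Proposition 2(a) in both cases. For sufficiency, let $\Sigma=\{n:\mathbf A^n\ge0\}$.

In the first case, choose $s$ and $t_0$ in Proposition 2(b) that serve all $m+1$ matrices. Then $L(s\mathbf 1+t_0e_1)$ is a corner of $\Sigma$. Moreover, $\Sigma$ contains $\sum_iL(s\mathbf 1+t_ie_i)$ for all $t_1,\dots,t_m\ge t_0$. These points form a translate of $L\mathbb N^m$, so $\Sigma$ is syndetic. Apply Lemma 3(a).

In the second case, Proposition 2(b) gives a corner on every axis. Apply Lemma 3(b). ∎

### 5.2 Checking the criterion

*Proof of Theorem 6.* We first show how to check Definition 2 in polynomial time.

*Logarithms.* The semisimple part $S_i$ of $A_i$ is rational and computable in polynomial time [5]. Let $S_i^+$ be the inverse of $S_i$ on its image, extended by zero on its kernel. Then $R_i=\log(I+S_i^+(A_i-S_i))$, where the series has fewer than $d$ nonzero terms.

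*Joint eigenvalues.* There are at most $d$ joint eigenvalues. For two distinct ones, the equation $\sum_ik^i(\chi_i-\chi_i')=0$ has fewer than $m$ positive roots $k$. So for some positive integer $k\le md^2$, the matrix $S=\sum_ik^iS_i$ has different eigenvalues on different spaces $V_\chi$. This is equivalent to the existence of rational polynomials $q_i$ of degree less than $d$ with $S_i=q_i(S)$. We find $k$ and the $q_i$ by solving linear systems.

Let $h$ be the minimal polynomial of $S$, which is squarefree. Its roots $\theta$ correspond bijectively to the joint eigenvalues $\chi=(q_1(\theta),\dots,q_m(\theta))$. Factor $h$ over $\mathbb Q$ and isolate its roots.

*Projectors.* Fix a root $\theta$ for which $\chi$ has no zero coordinate, and let $c$ be the class of $\chi$. A quotient $\chi_i'/\chi_i$ has degree at most $d^2$. If it is a root of unity of order $\nu$, the totient bound $\varphi(\nu)\ge\sqrt{\nu/2}$ gives $\nu\le2d^4$. In $\mathbb Q(\theta)[x]$, compute the monic greatest common divisor $h_c$ of $h$ and the polynomials
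$$\prod_{\nu=1}^{2d^4}\big(q_i(x)^\nu-\chi_i^\nu\big),\qquad i=1,\dots,m.$$
Its roots correspond exactly to the members of $c$. Hence $E_c=e(S)$, where $e\equiv1\pmod{h_c}$ and $e\equiv0\pmod{h/h_c}$.

The displayed polynomials have polynomial degree and bit size, and the successive greatest common divisors are monic factors of $h$. The field $\mathbb Q(\theta)$ has degree at most $d$. Thus standard polynomial arithmetic and linear algebra over this field compute $E_c$ in polynomial time.

*Signs and ranks.* Each coefficient $\kappa$ is now an element of polynomial size in a single field $\mathbb Q(\theta)$, and there are polynomially many coefficients. Testing whether $E_c$ is real, finding the signs of real coefficients, and comparing ranks are all comparisons of algebraic numbers of polynomial degree and size. These take polynomial time. By Corollary 1, both non-negativity problems are in PTIME.

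*Positivity.* Suppose $\mathbf A^v>0$ for some $v\ge\mathbf 1$. Every $\mathbf A^n$ is then a left factor of a power of $\mathbf A^v$, so it has no zero row. Consequently,
$$\mathbf A^n\ge0\ \text{ and }\ \mathbf A^{n'}>0\quad\Longrightarrow\quad\mathbf A^{n+n'}>0.\tag{4}$$

We claim that $\mathbf A$ is eventually positive iff it is eventually non-negative and every position has a term for $F=I$ and $i=1$. A position without a term vanishes in $\mathbf A^{Ls\mathbf 1}$ for all $s\ge d$, which proves necessity. Conversely, Proposition 2(b) supplies $v\ge\mathbf 1$ with $\mathbf A^v>0$, and (4) gives sufficiency.

Finally, $\mathbf A$ is cofinitely positive iff it is cofinitely non-negative and each $A_i$ is eventually positive. Necessity is clear. For sufficiency, choose $k\ge1$ with all $A_i^k>0$. Then $\mathbf A^{k\mathbf 1}>0$, so (4) holds. Every sufficiently long product is a non-negative product times some $A_i^k$, and is therefore positive. ∎

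## 6 Conclusion

We have shown that eventual non-negativity of commuting rational matrices is in PTIME. For commuting real algebraic matrices, eventual membership is decidable in every semialgebraic semigroup. This clarifies the gap between one matrix and a sum of matrices found in [1, 8]. Closure of the target under multiplication suffices for decidability, whereas a second summand, or a single prescribed entry, leads to undecidability once the exponents vary independently.

Two questions remain. We have not determined the complexity of the problems in Theorems 3–5. Our method also does not decide whether *some* product of several commuting matrices is non-negative, since the exponents of such products need not form a syndetic set. The procedure of [8] for that problem still depends on Schanuel's conjecture.
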